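\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Can}{\operatorname{Can}}

\title{Learning Multi-Head Attention with Queries Along One Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the exact recovery of a multi-head softmax attention model whose scalar output can be evaluated on token sequences of the learner's choice. Kim and Kim proved that $H$ canonical heads in dimension $d$ can be recovered with probability one from $4Hd^2-2H+1$ nonadaptive queries of length at most $2H+1$. They decode an unordered set of head contributions at each point of a random grid and align these sets through two families of auxiliary queries. We give a simpler proof. We keep their local decoder and replace the grid by one curve, along which each attention matrix becomes a univariate polynomial. Interpolation at $d^2$ points leaves finitely many candidates, and one further random point rejects all false ones. The probability-one guarantee needs only the fact that a nonzero polynomial has finitely many roots. For $d\ge2$, the query count falls to $2H(d^2+1)+d$, and the algorithm can be run in expected polynomial time in the same exact model. Our two lemmas also prove the guarantee for the original algorithm.
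\end{abstract}

\section{Introduction}

An attention layer adds up the outputs of several heads \citep{vaswani}, and a learner with black-box access sees only the sum. \citet{bhattamishra} recover a single head from $O(d^2)$ value queries. \citet{kim} recover any number $H$ of heads $(W_h,v_h)$, provided that the matrices $W_h$ are distinct and the vectors $v_h$ are nonzero. We ask how little is needed to prove their theorem.

Their proof has a local part and a global part. The local part turns $2H$ queries built from two vectors $u,q$ into the unordered set of pairs $(u^\top W_hq,\,u^\top v_h)$. The global part decides which pairs in different sets come from the same head. It samples two scaled random orthonormal bases, decodes the resulting $d^2$ grid points and $d^2-1$ auxiliary sums, and propagates labels in two passes. A separate probabilistic analysis excludes collisions and false additive relations for each type of query.

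We replace the global part. Along the curve $u=(1,\theta,\ldots,\theta^{d-1})^\top$, $q=(1,\theta^d,\ldots,\theta^{d(d-1)})^\top$, the number $u^\top W_hq$ is a polynomial in $\theta$ whose coefficients are the entries of $W_h$. A choice of one decoded pair at each of $d^2$ points therefore proposes an entire head, and the proposal can be tested at one more point. No auxiliary sums, label propagation, or random matrices are needed.

\paragraph{Contributions.}
We work under the hypotheses and computational assumptions of \citet{kim}.
\begin{enumerate}
\item \textbf{A simpler proof of exact recovery.}
Theorem~\ref{thm:main} gives nonadaptive recovery with probability one, for every canonical model, within their bounds on the number and length of queries. For large $d$ it uses about half as many queries. The proof rests on their local decoder, which we prove in full as Lemma~\ref{lem:local}, and on one elementary observation, Lemma~\ref{lem:test}.

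\item \textbf{Expected polynomial time.}
If the points lie in a short random interval, sorting almost always identifies the correct candidates. At most $H+1$ candidates are then tested in expectation (Proposition~\ref{prop:time}).

\item \textbf{The original algorithm.}
The additive matching rule of Kim and Kim is the case of Lemma~\ref{lem:test} in which the polynomials are affine. This proves their theorem for their own algorithm as well, with its exact query count (Proposition~\ref{prop:original}).
\end{enumerate}
The proof of Theorem~\ref{thm:main} uses neither proposition.

\section{Related Work}

\paragraph{Learning Attention with Queries.}
The closest work is \citet{kim}. The problem formulation, the repeated-token queries, and their decoding by rational interpolation are taken from that paper. \citet{wang} also give a polynomial-time extraction algorithm for canonical multi-head attention. According to \citet{zheng}, it too separates the poles of repeated-token responses. We know that work only through its abstract and this account, so our detailed comparison is with Kim and Kim. \citet{sarangi} show that $2p+1$ generic evaluations distinguish the functions of any analytic family with $p$ parameters, including attention. That uniqueness theorem does not itself supply a reconstruction procedure. Their structured probes for attention use full output matrices and apply to almost every target.

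\paragraph{Recovery from Unlabeled Values.}
Encoding a bivariate polynomial as a univariate one is the classical Kronecker substitution; see \citet{gathen}. Reconstructing several polynomials from their mixed values is the subject of \citet{ar}. The principle that one generic measurement beyond the dimension resolves a finite labeling ambiguity is known in shuffled regression and unlabeled sensing \citep{hsu,tsakiris}, and Lemma~\ref{lem:test} is an elementary instance of it. Our contribution is to combine these ideas so that they replace the alignment stage of attention recovery. Table~\ref{tab:comparison} summarizes the effect.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Extra decoded sets & Value queries & Offline operations\\
\midrule
\citet{kim} & $d^2-1$ & $4Hd^2-2H+1$ & $O(d^2H^3+d^3H)$, worst case\\
This paper & $1$ & $2H(d^2+1)+d$ & $O(d^2H^3+d^3H)$, expected\\
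\bottomrule
\end{tabular}
\caption{The two algorithms for $d\ge2$. Both are nonadaptive, use length at most $2H+1$, and succeed with probability one. Extra sets are those decoded beyond the first $d^2$.}
\label{tab:comparison}
\end{table}

\section{Definitions}

\subsection{Multi-Head Attention Model}

Write $[n]=\{1,\ldots,n\}$, and let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. A model $M$ is a finite list of heads $(W_h,v_h)\in\R^{d\times d}\times\R^d$. On a sequence $X=(x_1,\ldots,x_N)$ of tokens in $\R^d$, it outputs
\[
F_M(X)=\sum_h\frac{\sum_{i=1}^N\exp(x_i^\top W_hx_N)\,x_i^\top v_h}{\sum_{i=1}^N\exp(x_i^\top W_hx_N)}.
\]
On a single token $q$ the output is linear:
\begin{equation}\label{eq:one}
F_M(q)=q^\top\sum_hv_h=\sum_{i=1}^d(q^\top e_i)\,F_M(e_i).
\end{equation}

\subsection{Canonical Representation}

The function $F_M$ is unchanged if two heads $(W,v)$ and $(W,v')$ are replaced by $(W,v+v')$, or if a head $(W,0)$ is deleted. Applying these rules until neither is available gives the canonical representation $\Can(M)=\{(W_h,v_h):h\in[H]\}$, in which
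\begin{equation}\label{eq:can}
W_1,\ldots,W_H\text{ are distinct and }v_1,\ldots,v_H\text{ are nonzero.}
\end{equation}
Nothing else is assumed about the heads. In particular, the $v_h$ may coincide or sum to zero.

\subsection{Problem Statement}

\paragraph{Recovery objective.}
Given $d$ and $H$, the learner must output the set $\Can(M)$. A value query returns $F_M(X)$ for a chosen sequence $X$, and its length is the number of tokens. An algorithm is nonadaptive if it chooses all queries before reading any answer. Probabilities refer to the learner's random choices, with $M$ arbitrary and fixed.

\paragraph{Computational assumptions.}
As in \citet{kim}, all answers and computations are exact. The learner may sample uniform real numbers, perform arithmetic and comparisons, take logarithms, and factor univariate polynomials. Each counts as one operation.

\section{Recovery Algorithm}

\subsection{Repeated-Token Local Decoding}

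For $u,q\in\R^d$, let
\[
D(u,q)=\{(u^\top W_hq,\;u^\top v_h):h\in[H]\},
\qquad
X_m(u,q)=(q+u,\underbrace{q,\ldots,q}_{m}).
\]
We call $u^\top W_hq$ the \emph{score} and $u^\top v_h$ the \emph{value} of head $h$. The pair $(u,q)$ is \emph{separating} if the $H$ scores are distinct and the $H$ values are nonzero. The next lemma and its argument are due to \citet{kim}.

\begin{lemma}[Local decoding]\label{lem:local}
If $(u,q)$ is separating, then $D(u,q)$ can be computed from $F_M(q)$ and the answers $F_M(X_m(u,q))$, $m\in[2H]$.
\end{lemma}

\begin{proof}
Put $r_h=\exp(u^\top W_hq)>0$ and $c_h=u^\top v_h$. On $X_m(u,q)$, head $h$ gives weight $r_h/(m+r_h)$ to the first token, so it outputs $q^\top v_h+c_hr_h/(m+r_h)$. Thus $F_M(X_m(u,q))-F_M(q)=R(m)$, where
\[
R(z)=\sum_{h=1}^H\frac{c_hr_h}{z+r_h}=\frac{P_0(z)}{Q_0(z)},
\qquad Q_0(z)=\prod_{h=1}^H(z+r_h),\qquad \deg P_0<H.
\]
Solve the linear equations $P(m)=R(m)Q(m)$, $m\in[2H]$, for a polynomial $P$ of degree less than $H$ and a monic polynomial $Q$ of degree $H$. One solution is $(P_0,Q_0)$. For any solution, $PQ_0-P_0Q$ has degree less than $2H$ and vanishes on $[2H]$, so $P/Q=R$. Since $(u,q)$ is separating, $R$ has $H$ distinct poles $-r_h$. These are therefore the roots of $Q$, and the residues $P(-r_h)/Q'(-r_h)$ equal $c_hr_h$. This yields the pairs $(\log r_h,c_h)$.
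\end{proof}

\subsection{Head Matching Along One Curve}

Let $u(\theta)=(1,\theta,\ldots,\theta^{d-1})^\top$ and $q(\theta)=u(\theta^d)$. At the pair $(u(\theta),q(\theta))$, the score and value of head $h$ are
\begin{equation}\label{eq:poly}
s_h(\theta)=\sum_{i,j=1}^d(W_h)_{ij}\,\theta^{(i-1)+d(j-1)},
\qquad
c_h(\theta)=\sum_{i=1}^d(v_h)_i\,\theta^{i-1}.
\end{equation}
The exponents $(i-1)+d(j-1)$ run through $0,\ldots,d^2-1$ once each. Hence the coefficients of $s_h$ are the entries of $W_h$, and those of $c_h$ are the entries of $v_h$. It remains to recover polynomials from unordered sets of their evaluations.

\begin{lemma}[One test point]\label{lem:test}
Let $s_1,\ldots,s_H$ be any real polynomials of degree less than $n$, let $S(\theta)=\{s_h(\theta):h\in[H]\}$, and fix distinct $\theta_1,\ldots,\theta_n\in\R$. For all but finitely many $\theta_0\in\R$, the polynomials $p$ of degree less than $n$ that satisfy
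\[
p(\theta_k)\in S(\theta_k)\qquad(k=0,1,\ldots,n)
\]
are exactly $s_1,\ldots,s_H$.
\end{lemma}

\begin{proof}
Every $s_h$ satisfies the conditions. By uniqueness of interpolation, the conditions with $k\ge1$ leave at most $H^n$ candidates $p$, and these do not depend on $\theta_0$. A candidate outside $\{s_1,\ldots,s_H\}$ satisfies the condition with $k=0$ only if $\theta_0$ is a root of the nonzero polynomial $\prod_h(p-s_h)$.
\end{proof}

\section{Recovery Guarantees and Extensions}

\subsection{Exact Recovery and Query Complexity}

\begin{algorithm}[ht]
\caption{Recovery along one curve}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $d\ge2$, $H\ge1$, and a bounded interval $I$ of positive length, such as $[0,1]$
\STATE Set $n=d^2$ and draw $\theta_0,\ldots,\theta_n$ independently and uniformly from $I$.
\STATE Query the single tokens $e_1,\ldots,e_d$ and the sequences $X_m(u(\theta_k),q(\theta_k))$ for $m\in[2H]$ and $k=0,\ldots,n$.
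\STATE Compute each $D_k=D(u(\theta_k),q(\theta_k))$ by \eqref{eq:one} and Lemma~\ref{lem:local}.
\STATE For each choice of pairs $(\sigma_k,\gamma_k)\in D_k$, $k\in[n]$, find the polynomial $p$ of degree less than $n$ with $p(\theta_k)=\sigma_k$ for $k\in[n]$. Accept the choice if $p(\theta_0)$ is a score in $D_0$.
\STATE For each accepted choice, find the polynomial $c$ of degree less than $d$ with $c(\theta_k)=\gamma_k$ for $k\in[d]$. Output the head whose entries are the coefficients of $p$ and $c$, arranged as in \eqref{eq:poly}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact multi-head recovery]\label{thm:main}
Let $d,H\ge1$. There is a nonadaptive algorithm that, for every model $M$ with $H$ canonical heads, outputs $\Can(M)$ with probability one using at most $4Hd^2-2H+1$ value queries of length at most $2H+1$. The number of queries is $2H+1$ if $d=1$ and $2H(d^2+1)+d$ if $d\ge2$.
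\end{theorem}

\begin{proof}
If $d=1$, the pair $(1,1)$ is separating by \eqref{eq:can} and $D(1,1)=\Can(M)$. Lemma~\ref{lem:local} recovers this set with $2H+1=4H-2H+1$ queries.

For $d\ge2$, run Algorithm~\ref{alg:main}. By \eqref{eq:can} and \eqref{eq:poly}, the polynomials $c_h$ and $s_h-s_g$ for $h\ne g$ are nonzero. With probability one, the $\theta_k$ are distinct and avoid the finitely many roots of these polynomials. All pairs $(u(\theta_k),q(\theta_k))$ are then separating, so Step~3 is correct.

Given $\theta_1,\ldots,\theta_n$, the independent point $\theta_0$ avoids the finite exceptional set of Lemma~\ref{lem:test} with probability one. Step~4 then accepts a choice exactly when $p=s_h$ for some $h$. The scores within each $D_k$ are distinct, so this happens exactly when $(\sigma_k,\gamma_k)=(s_h(\theta_k),c_h(\theta_k))$ for all $k\in[n]$. For that choice, Step~5 finds $c=c_h$ and outputs $(W_h,v_h)$.

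Step~2 makes $2H(d^2+1)+d$ queries, each of length at most $2H+1$ and none depending on an answer. This is less than $4Hd^2-2H+1$, because the difference is $2H(d^2-2)-(d-1)\ge(2d-3)(d+1)>0$.
\end{proof}

\paragraph{Further variants.}
\citet{kim} allow the first token to be $q+tu$ for any fixed $t\ne0$. This changes nothing in the exact model: $D(tu,q)=tD(u,q)$, and nonzero rescaling of $u$ or $q$ preserves separation.

If only a bound $H_0\ge H$ is known, use $m\in[2H_0]$ in Lemma~\ref{lem:local} and solve for $\deg P<H_0$ and monic $Q$ of degree $H_0$. The pair $(z^{H_0-H}P_0,z^{H_0-H}Q_0)$ is a solution, and the same degree count gives $P/Q=R$ for every solution. Cancelling common factors reveals $H$ and $D(u,q)$. Theorem~\ref{thm:main} thus holds with $H_0$ in place of $H$ in the query and length bounds.

\paragraph{Offline computational complexity.}
As written, Step~4 tests $H^n$ choices. Define the $j$-th \emph{sorted choice}, for $j\in[H]$, to take the pair with the $j$-th smallest score from each of $D_1,\ldots,D_n$. Modify Step~4 to test these $H$ choices first, and to skip the rest if all $H$ are accepted.

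\begin{proposition}[Expected running time]\label{prop:time}
Let $d\ge2$, $n=d^2$, and $\varepsilon=1/(nH^{n+2})$. Take $I=[\alpha,\alpha+\varepsilon]$ with $\alpha$ uniform on $[0,1]$. The modified algorithm recovers $\Can(M)$ with probability one. In expectation it tests at most $H+1$ choices and uses $O(d^2H^3+d^3H)$ offline operations, uniformly in $M$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies to each fixed $I$ and shows that, almost surely, exactly $H$ choices pass the test. Stopping after $H$ acceptances therefore does not change the output.

The differences $s_h-s_g$, $h<g$, have fewer than $nH^2$ real roots in total, and each lies in $I$ with probability at most $\varepsilon$. So $I$ contains such a root with probability at most $H^{-n}$. If it contains none, the order of $s_1,\ldots,s_H$ is constant on $I$ by continuity, and all sorted choices are accepted. The expected number of tests is thus at most $H+H^{-n}H^n=H+1$.

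Each $D_k$ is decoded and sorted in $O(H^3+d)$ operations. Interpolation at $n$ distinct points takes $O(n\log^3n)$ field operations \citep[Chapter~10]{gathen}. Hence each test and each output costs $O(d^3+H)$, which gives the stated total.
\end{proof}

\subsection{The Original Algorithm as the Affine Case}

The algorithm of \citet{kim} draws uniformly random orthonormal bases $(a_i)$ and $(b_j)$ of $\R^d$ and uniform numbers $\lambda_i,\mu_j\in[1,2]$, all independently. It sets $u_i=\lambda_ia_i$ and $q_j=\mu_jb_j$. We describe its queries by a tree whose vertices are the $d^2$ pairs $(u_i,q_j)$:
\begin{itemize}
\item for $i\ge2$, an edge joins $(u_1,q_1)$ to $(u_i,q_1)$ and carries the pair $(u_1+u_i,q_1)$;
\item for $i\in[d]$ and $j\ge2$, an edge joins $(u_i,q_1)$ to $(u_i,q_j)$ and carries the pair $(u_i,q_1+q_j)$.
\end{itemize}
The algorithm queries the single token $q_1$ and the sequences $X_m(tu,q)$, $m\in[2H]$, for every vertex or edge pair $(u,q)$. It matches entries at the two ends of an edge when their scores add up to a score of the edge pair. This takes at most $H^3$ comparisons per edge, so its running time is polynomial in the worst case.

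\begin{proposition}[The theorem of Kim and Kim for their algorithm]\label{prop:original}
For all $d,H\ge1$, every fixed $t\ne0$, and every model with $H$ canonical heads, this algorithm recovers $\Can(M)$ with probability one from exactly $4Hd^2-2H+1$ value queries of length at most $2H+1$.
\end{proposition}

\begin{proof}
By the rescaling observation above, we may take $t=1$. Each $(a_i,b_j)$ is distributed as a pair of independent normalized Gaussian vectors. The polynomials $u^\top v_h$ and $u^\top(W_h-W_g)q$ for $h\ne g$ are nonzero, so their zero sets have measure zero. Hence all $(a_i,b_j)$, and with them all vertices, are almost surely separating. Fix bases with this property.

For an edge of the first kind, put
\[
a(\theta)=(1-\theta)a_1+\theta a_i,\qquad
s_h(\theta)=a(\theta)^\top W_hb_1,\qquad
\theta_0=\frac{\lambda_i}{\lambda_1+\lambda_i}.
\]
Then $u_1+u_i=(\lambda_1+\lambda_i)a(\theta_0)$, and $\theta_0$ almost surely avoids any fixed finite set. The affine functions $a(\theta)^\top v_h$ and $s_h-s_g$ for $h\ne g$ are nonzero at $0$, so the edge pair is almost surely separating. Divide the matching rule by $(\lambda_1+\lambda_i)\mu_1$. It matches head $g$ at the first end with head $g'$ at the second exactly when
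\[
p(\theta_0)\in\{s_h(\theta_0):h\in[H]\},
\qquad\text{where } p(\theta)=(1-\theta)s_g(0)+\theta s_{g'}(1).
\]
By Lemma~\ref{lem:test} with $n=2$ and $(\theta_1,\theta_2)=(0,1)$, this is almost surely equivalent to $p=s_h$ for some $h$. Since both ends are separating, that is equivalent to $g=g'$. For an edge of the second kind, the same argument applies with $s_h(\theta)=a_i^\top W_h((1-\theta)b_1+\theta b_j)$ and $\theta_0=\mu_j/(\mu_1+\mu_j)$, the values $a_i^\top v_h$ being nonzero constants.

The reconstruction now proceeds as in \citet{kim}. The answer $F_M(q_1)$ suffices to decode and match all pairs with second vector $q_1$. This gives $u_i^\top v_h$ for every $i$, hence every $v_h$, and hence every one-token output by \eqref{eq:one}. The remaining pairs can then be decoded and matched, and the numbers $u_i^\top W_hq_j$ determine $W_h$. With $d^2$ vertices and $d^2-1$ edges, the query count is $2H(2d^2-1)+1$.
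\end{proof}

\section{Conclusion}

Exact recovery of canonical multi-head attention follows from two univariate interpolations. The first, in the number of repeated tokens, is the decoder of Kim and Kim. The second, along a Kronecker curve, reconstructs whole heads, and one test point selects the true ones. This removes the alignment stage and nearly halves the number of queries.

The gain is specific to exact computation. Algorithm~\ref{alg:main} can take exponential time on rare draws, and high-degree interpolation on a short interval is badly conditioned. We make no claim about approximate oracle outputs, for which the well-conditioned bases of the original algorithm are the natural choice.

\begin{thebibliography}{10}

\bibitem[Ar et~al.(1998)]{ar}
S.~Ar, R.~J. Lipton, R.~Rubinfeld, and M.~Sudan.
Reconstructing algebraic functions from mixed data.
\emph{SIAM Journal on Computing}, 28(2), 1998.

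\bibitem[Bhattamishra et~al.(2026)]{bhattamishra}
S.~Bhattamishra, K.~Shah, M.~Hahn, and V.~Kanade.
Provably learning attention with queries.
In \emph{ICML}, 2026. arXiv:2601.16873.

\bibitem[Hsu et~al.(2017)]{hsu}
D.~Hsu, K.~Shi, and X.~Sun.
Linear regression without correspondence.
In \emph{NeurIPS}, 2017.

\bibitem[Kim and Kim(2026)]{kim}
S.~Kim and I.~Kim.
Provably learning multi-head attention with queries.
arXiv:2608.03294, 2026.

\bibitem[Sarangi et~al.(2026)]{sarangi}
S.~Sarangi, Y.~Sverdlov, A.~Dayan, H.~Maron, and N.~Dym.
Finite probes suffice: Identifiability and universality for weight-space learning.
arXiv:2609.33901, 2026.

\bibitem[Tsakiris and Peng(2019)]{tsakiris}
M.~C. Tsakiris and L.~Peng.
Homomorphic sensing.
arXiv:1901.07852, 2019.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[von~zur Gathen and Gerhard(2013)]{gathen}
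J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}, third edition.
Cambridge University Press, 2013.

\bibitem[Wang et~al.(2026)]{wang}
S.~Wang, H.~Lei, L.~Wei, Q.~Liu, K.~Hu, and M.~Wang.
Cryptanalytic extraction of multi-head softmax attention models.
Cryptology ePrint Archive, Paper 2026/1678, 2026.

\bibitem[Zheng et~al.(2026)]{zheng}
J.~Zheng, Z.~Chen, and X.~Dong.
Cryptanalytic extraction of a single full Transformer block under finite precision.
arXiv:2611.39341, 2026.

\end{thebibliography}

\end{document}
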